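# Broken Adaptive Ridge Regression for Ultra-High-Dimensional Interval-Censored Competing Risks Data: An Exact Condition for the Oracle Property without Separated Examinations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a competing risks study with periodic examinations, a failure time is known only up to an interval, and its cause may be missing. Mahmoudi, Li, Cai and Lu (2025) proposed broken adaptive ridge (BAR) regression to select covariates in semiparametric transformation models for such data. Their oracle theorem needs $p_n=o(n^{1/4})$ coefficients, signals bounded away from zero, examinations a fixed distance apart, and assumptions on the Hessian of the profile likelihood. We remove these four requirements, under explicit conditions on the data distribution and for covariates that are constant between examinations. Let the tuning parameter satisfy $\tau_n/\log(np_n)\to\infty$, and let $w$ be the vector of reciprocals of the nonzero coefficients. If $\tau_n\|w\|^2=o(n)$, the suitably started BAR iteration converges and selects the true model. In this range, its limit is asymptotically normal, centred and efficient if and only if $\tau_n^2\|w\|^2=o(n)$. Selection, and efficiency after refitting, extend to $\log p_n=o(n)$.

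## 1 Introduction

Many diseases are detected only at clinical visits, so their onset times are interval-censored. Several mutually exclusive types of event may also be possible. In the HIV cohort of Hudgens et al. (2001), for example, infection was with one of two viral subtypes, and the subtype was sometimes unknown.

Huang (1996) proved efficiency of the nonparametric maximum likelihood estimator (NPMLE) in the Cox model with one examination per subject. Zeng et al. (2016) treated transformation models with several examinations, and Mao et al. (2017) added competing risks and missing causes. These results concern a fixed dimension, and the last two keep consecutive examinations a fixed distance apart. Without that separation, the equation for the least favourable direction has a singular kernel. Geskus and Groeneboom (1999) handled this singularity for smooth functionals of a single distribution function. We know of no corresponding efficiency theorem for the regression NPMLE.

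BAR is an iteratively reweighted ridge method (Liu and Li, 2016; Frommlet and Nuel, 2016). Its oracle property was studied by Dai et al. (2018) for linear models and by Zhao et al. (2020) for the interval-censored Cox model. For right-censored data, Kawaguchi et al. (2017) and Sun et al. (2022) reach $p_n>n$ through a separate screening step. Recent work includes BAR rank regression (Seon et al., 2026) and error bounds for vector autoregressions of polynomial dimension (Cubadda et al., 2026).

Two results are closest to ours. The first is the oracle theorem of Mahmoudi et al. (2025) for the model considered here. Its tuning condition is $p_n\sqrt n\ll\tau_n^2\ll n/p_n$, which forces $p_n=o(n^{1/4})$. It also assumes that the Hessian of the profile likelihood converges and that a $\sqrt{n/p_n}$-consistent initial estimator is available. The second is due to Pak et al. (2024), who describe the verification of such assumptions as an open problem. They obtain oracle properties for folded concave and adaptive LASSO penalties in the single-risk Cox model with $\log p_n=O(n^\delta)$, $\delta<1$. They require separated examinations, and both the number and the values of the nonzero coefficients must stay fixed.

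This paper makes three contributions.

1. We prove selection consistency and efficiency of BAR in ultra-high dimensions, with a growing number of nonzero coefficients that may tend to zero. We assume nothing about derivatives of the profile likelihood, and we verify the condition on the initial value for ridge and LASSO starts.
2. We allow examinations to be arbitrarily close. The main tool is a Lipschitz bound for the least favourable direction that is uniform in the dimension and in the minimal gap.
3. We identify the leading bias of BAR. This gives a necessary and sufficient condition for the oracle property.

Section 2 describes the model and Section 3 the procedure. Section 4 states the asymptotic results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Model and Likelihood for Penalized Variable Selection

Let $T$ be a failure time with cause $D\in\{1,\dots,K\}$. A subject is examined at times $U_1<\dots<U_J$ in $[u,v]$. We scale time so that $0<u<v\le1$, and put $U_0=0$. The external covariate $Z(t)\in\mathbb R^{d_n}$ equals $Z_j$ on $(U_{j-1},U_j]$. Time-invariant covariates are a special case. Write $W=(J,U_1,\dots,U_J,Z_1,\dots,Z_J)$, and set $Z_j=0$ for $j>J$.

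The cumulative subdistribution hazard of cause $k$ is $G_k\{\int_0^te^{\beta_k^\top Z(s)}d\Lambda_k(s)\}$, where $G_k$ is known and $\Lambda_k(0)=0$. Examinations are noninformative, so that, with $F_k=1-e^{-G_k}$,
$$
P(T\le U_j,\,D=k\mid W)=F_k(A_{kj}),\qquad A_{kj}=\sum_{l\le j}e^{\beta_k^\top Z_l}\{\Lambda_k(U_l)-\Lambda_k(U_{l-1})\}.
$$
The vector $\beta=(\beta_1^\top,\dots,\beta_K^\top)^\top$ has $p_n=Kd_n$ entries. A subscript $k$ on $\beta$ denotes a block, and a subscript $j$ a single entry.

Causes are missing at random. The cause of a failure in the $j$th interval is recorded with probability $\pi_j(W)$. We observe $n$ independent copies of $O=(W,o)$, where the outcome $o$ has one of three forms.

| Outcome $o$ | Meaning | Factor $f_o$ | Weight $\pi_o$ |
|---|---|---|---|
| $(j,k)$ | failure in interval $j$ from cause $k$ | $F_k(A_{kj})-F_k(A_{k,j-1})$ | $\pi_j$ |
| $(j,0)$ | failure in interval $j$, cause missing | $\sum_{k=1}^Kf_{(j,k)}$ | $1-\pi_j$ |
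| $\infty$ | no failure by $U_J$ | $1-\sum_kF_k(A_{kJ})$ | $1$ |

Thus $P(o\mid W)=\pi_of_o$. For every $\theta=(\beta,\Lambda)$, even one that makes $f_\infty$ negative,
$$
\sum_o\pi_of_o=1. \tag{2.1}
$$

Let $\ell_n(\theta)=\sum_i\log f_{o_i}$, with value $-\infty$ if a factor is not positive. Let $\mathcal L$ be the set of $K$-tuples of nondecreasing right-continuous functions from $[u,v]$ to $[0,\bar\Lambda]$. For $\beta$ in a compact set $\mathcal B$, the profile log-likelihood is
$$
\ell_p(\beta)=\max_{\Lambda\in\mathcal L}\ell_n(\beta,\Lambda).
$$
Only the values of $\Lambda$ at the examination times matter, and these range over a compact polytope. A small, strictly increasing $\Lambda$ makes every factor positive. Hence the maximum is attained, and $\ell_p$ is finite and continuous.

## 3 Variable Selection Based on the Profile Likelihood

Steps 2 and 3 below define the estimator of Mahmoudi et al. (2025, Section 2).

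*Step 1.* Choose $\hat\beta^{(0)}$. The *ridge start* is $(1,\dots,1)^\top$, which makes the next iterate a ridge estimator. The *LASSO start* minimizes $-\ell_p(\beta)+\sqrt{n\tau_n}\,\|\beta\|_1$ over $\mathcal B$.

*Step 2.* With $\check\beta=\hat\beta^{(m)}$, let $\hat\beta^{(m+1)}$ be any minimizer over $\mathcal B$ of
$$
-\ell_p(\beta)+\tau_n\sum_{j=1}^{p_n}\beta_j^2/\check\beta_j^2, \tag{3.1}
$$
where $0/0=0$ and $x/0=\infty$ for $x>0$.

*Step 3.* The BAR estimator is $\hat\beta^*=\lim_m\hat\beta^{(m)}$.

*Step 4 (optional).* The refitted estimator $\hat\beta^\circ$ maximizes $\ell_p$ over those $\beta\in\mathcal B$ that vanish wherever $\hat\beta^*$ does.

## 4 The Asymptotic Properties of the BAR Estimator

Let $\theta_0=(\beta_0,\Lambda_0)$ be the true value. Order the entries as $\beta=(\beta_{s1},\beta_{s2})$, where $\beta_{0s1}$ contains the $q_n\ge1$ nonzero coefficients. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the norm of $L_2[u,v]$. Define
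$$
w=(1/\beta_{0j})_{j\le q_n},\qquad a_n=\min_{j\le q_n}|\beta_{0j}|,\qquad \nu_n=\sqrt{\tau_n/n},\qquad r_n^2=\frac{q_n}n+\frac{\log n}{n^{2/3}},
$$
$$
R_n=\max_{\beta\in\mathcal B}\|\beta\|_1,\qquad \sigma(\beta)=\min\big\{\|\beta_{s2}\|,\ \nu_n\sqrt{p_n},\ \sqrt{\nu_nR_n}\big\}.
$$
The distribution of $O$ and the set $\mathcal B$ may change with $n$. The quantities $K,u,v,\bar\Lambda,G_k$ and the generic positive constants $c,C$ do not. We use the following conditions.

**C1.** (i) $\mathcal B$ contains $\{\beta:\|\beta-\beta_0\|_1\le c\}$. Almost surely, $\|Z_j\|_\infty\le C$ and $|\beta_k^\top Z_j|\le C$ for all $j,k$ and $\beta\in\mathcal B$.

(ii) For every unit vector $b\in\mathbb R^{d_n}$ and every $j$, $E\exp\{(b^\top Z_j)^2/C\}\le2$ and $E\operatorname{Var}(b^\top Z_1\mid U_1)\ge c$.

**C2.** We have $1\le J\le C$. Given $(J,Z_1,\dots,Z_J)$, the examination times have density
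$$
\phi(x)\,1\{x_j-x_{j-1}\ge\zeta\text{ for }2\le j\le J\}
$$
on the simplex $u\le x_1\le\dots\le x_J\le v$. Here $\zeta=\zeta_n\ge0$, and **$\zeta=0$ is allowed**. The functions $\phi\in[0,C]$ and $\pi_j\in[c,1]$ may depend on the conditioning variables and are $C$-Lipschitz in $x$ on the simplex. The marginal subdensities of $U_1,U_2,\dots$ sum to at least $c$ on $[u,v]$.

**C3.** Each $G_k$ is real analytic near $[0,\infty)$, with $G_k(0)=0$ and $G_k'>0$. On $[u,v]$, $\Lambda_{0k}$ takes values in $[c,\bar\Lambda-c]$, and $\Lambda_{0k}'$ is $C$-Lipschitz with values in $[c,C]$. Almost surely,
$$
\sum_kF_k\Big(\Lambda_{0k}(v)\max_{j\le J}e^{\beta_{0k}^\top Z_j}\Big)\le1-c .
$$

**C4.** $\tau_n/\log(np_n)\to\infty$ and $\tau_n\|w\|^2/n\to0$.

**C5.** With probability tending to 1, $|\hat\beta_j^{(0)}|\ge c|\beta_{0j}|$ for all $j\le q_n$, and $\sigma(\hat\beta^{(0)})\le Ca_n$.

For bounded covariates, C1(i) holds when $\mathcal B$ is an $\ell_1$ ball of fixed radius at least $\|\beta_0\|_1+c$. Condition C2 covers, for example, the order statistics of $J$ independent uniform times. Condition C3 covers $G_k(x)=x$ and $G_k(x)=r^{-1}\log(1+rx)$, $r>0$. For time-invariant covariates, its last inequality says that $P(T>v\mid Z)\ge c$.

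Let $\tilde\ell$ be the efficient score. It is the score for $\beta$ minus its projection on the closed span of the scores of the paths $\Lambda_0+sh$, with $h$ Lipschitz. Put $I=E\tilde\ell\tilde\ell^\top$, let $I_{11}$ be its leading $q_n\times q_n$ block, and let $\Sigma=I_{11}^{-1}$. Then $\Sigma$ is the semiparametric variance bound when the true support is known. Lemma A.2 shows that the eigenvalues of $I$ lie in $[c,C]$.

**Theorem 4.1 (Oracle Property).** *Assume C1–C5. With probability tending to 1, (i) and (ii) hold for every choice of minimizers in Step 2.*

*(i) The limit $\hat\beta^*$ exists, $\hat\beta^*_{s2}=0$, and $\hat\beta^*_{s1}$ has the same signs as $\beta_{0s1}$.*

*(ii) The limit is a fixed point of Step 2. For any maximizer $\hat\Lambda$ of $\ell_n(\hat\beta^*,\cdot)$,*
$$
\frac{\partial\ell_n}{\partial\beta_j}(\hat\beta^*,\hat\Lambda)=\frac{2\tau_n}{\hat\beta_j^*}\quad(j\le q_n),\qquad 
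\|\hat\beta^*-\beta_0\|+\|\hat\Lambda-\Lambda_0\|_2\le C\Big(r_n+\frac{\tau_n\|w\|}n\Big).
$$

*(iii) For any deterministic unit vectors $b_n\in\mathbb R^{q_n}$,*
$$
\sqrt n\,b_n^\top\Sigma^{-1/2}(\hat\beta^*_{s1}-\beta_{0s1})
=\frac1{\sqrt n}\sum_{i=1}^nb_n^\top\Sigma^{1/2}\tilde\ell_{s1}(O_i)-\frac{2\tau_n}{\sqrt n}b_n^\top\Sigma^{1/2}w+o_p\Big(1+\frac{\tau_n\|w\|}{\sqrt n}\Big). \tag{4.1}
$$
*The left side converges in distribution to $N(0,1)$ for every such sequence if and only if*
$$
\frac{\tau_n^2}{n}\sum_{j\le q_n}\beta_{0j}^{-2}\longrightarrow0. \tag{4.2}
$$

*(iv) If $q_n\log n=o(\sqrt n)$, then $\sqrt n\,b_n^\top\Sigma^{-1/2}(\hat\beta^\circ_{s1}-\beta_{0s1})\to N(0,1)$ in distribution, whether or not (4.2) holds.*

**Proposition 4.2.** *Assume C1–C4. The ridge start satisfies C5 if $\min(\nu_n^2p_n,\nu_nR_n)=O(a_n^2)$. The LASSO start satisfies C5 if $q_n\nu_n^2=o(a_n^2)$. The latter condition follows from C4 when $q_n$ is bounded or $\max_j|\beta_{0j}|\le Ca_n$.*

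Conditions (C6)–(C8) of Mahmoudi et al. imply our C4, C5 and (4.2). The following cases lie outside their theorem.

- *Exponentially many covariates.* Let the nonzero coefficients be fixed, and let $\mathcal B$ be an $\ell_1$ ball of fixed radius. BAR with the ridge start selects the true model whenever $\log(np_n)\ll\tau_n\ll n$, and the refit is efficient. In this range BAR itself is efficient exactly when $\tau_n=o(\sqrt n)$.
- *Weak signals.* Let $q_n$ be bounded and $a_n\gg\sqrt{\log(np_n)/n}$. The LASSO start and any $\tau_n$ with $\log(np_n)\ll\tau_n\ll na_n^2$ give exact selection and an efficient refit.
- *Many signals.* Let the nonzero coefficients have order $1/q_n$. BAR with the LASSO start and a suitable $\tau_n$ has the oracle property whenever $q_n^3\log^2(np_n)=o(n)$.

The last two cases go beyond Pak et al. (2024) even for the single-risk Cox model. All three allow $\zeta=0$.

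We do not claim that the fixed point is unique under C1–C5. Uniqueness does follow under the curvature assumption of Mahmoudi et al. Suppose $-\ddot\ell_p/n$ exists and has eigenvalues at least $c$ on a fixed ball about $\beta_0$. Then $-\ell_p(\alpha,0)+\tau_n\sum_j\log\alpha_j^2$ is strictly convex on the part of that ball where $\|\alpha-\beta_{0s1}\|_\infty\le a_n/2$, because $\tau_n/a_n^2=o(n)$. It therefore has at most one stationary point there.

## 5 Discussion and Concluding Remarks

Theorem 4.1 separates two scales for the tuning parameter. Exact selection holds for $\log(np_n)\ll\tau_n\ll n/\|w\|^2$. Within that range, the bias of BAR is negligible exactly when $\tau_n\ll\sqrt n/\|w\|$. The proof uses score equations at joint maximizers, which is why no derivative of the profile likelihood is needed.

Our hypotheses are not a subset of those of Mahmoudi et al. In place of their assumptions on the profile likelihood, we require a bounded number of examinations with Lipschitz densities, smooth baselines and links, and covariates that are constant between examinations. Condition C1 also bounds $\|\beta_0\|$, so a growing $q_n$ entails small coefficients. We do not claim that the second part of C4 is necessary for selection. Finally, the theorem concerns exact minimizers of (3.1) with a deterministic $\tau_n$. It does not cover the EM approximation or tuning by cross-validation.

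## Appendix: Proofs of the Asymptotic Properties

Conditions C1–C4 are in force throughout. We drop the subscript $n$ from $p,q,a,\nu,\tau$, and write $\mathbb P_n$ and $P$ for empirical and true expectations. Put
$$
L=\log(np),\qquad\lambda=\sqrt{L/n},\qquad\mu=\nu^2\|w\|,\qquad\operatorname{lg}(r)=\log(e+1/r),
$$
and let $\Delta=\beta-\beta_0$ and $\mathrm d(\theta)^2=\|\Delta\|^2+\|\Lambda-\Lambda_0\|_2^2$. By C1, $\|\beta\|\le C$ on $\mathcal B$. Hence $\|w\|\ge q/\|\beta_0\|\ge cq$. Also $\|w\|\ge1/a$. Condition C4 therefore gives
$$
\lambda=o(\nu),\quad\nu=o(a),\quad\mu=o(\nu),\quad q\nu\to0,\quad \frac{q\log n}n=o(\mu),\quad r_n^2\sqrt{n\log n}\to0. \tag{A.1}
$$

For one subject, the factors $f_o$ depend on $\theta$ only through
$$
\eta_\theta=(z_\beta,y_\Lambda),\qquad z_\beta=(\beta_k^\top Z_j)_{k,j},\qquad y_\Lambda=(\Lambda_k(U_j))_{k,j}.
$$
This vector is linear in $\theta$ and has bounded dimension. It lies in the compact convex set $\mathcal H$ defined by $|z_{kj}|\le C$ and $0\le y_{k1}\le\dots\le y_{kJ}\le\bar\Lambda$. Write $\eta_0=(z_0,y_0)$ and $f_o^0$ for the true values, and $\partial f[\dot\eta]$ for a directional derivative. Let $\nabla_j$ denote the difference between indices $j$ and $j-1$, the term with index 0 being zero. Then
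$$
f_{(j,k)}=(\nabla_jy_k)\,V_{kj}(\eta),\qquad V_{kj}=e^{z_{kj}}\int_0^1F_k'(A_{k,j-1}+s\nabla_jA_k)\,ds . \tag{A.2}
$$
The function $V_{kj}$ is smooth on $\mathcal H$ and takes values in $[c,C]$.

Let $\delta_j=U_j-U_{j-1}$. Set $\omega=\omega_o=\delta_j$ if $o$ is a failure in an interval $j\ge2$, and $\omega=1$ otherwise. Define
$$
\varrho(\eta,\eta')=\|z-z'\|+\|y-y'\|/\omega,\qquad\varrho_\theta=\varrho(\eta_\theta,\eta_0),\qquad\bar\varrho_\theta=\min(1,\varrho_\theta).
$$
By (A.2) and C3,
$$
c\omega_o\le f_o^0\le C\omega_o,\qquad|f_o(\eta)-f_o^0|\le C\omega_o\,\varrho(\eta,\eta_0). \tag{A.3}
$$

Each pair $(U_i,\delta_j)$ with $j\ge2$ has a bounded density given $(J,Z_1,\dots,Z_J)$. So, for any function $Y\ge0$ of these conditioning variables and any function $\chi\ge0$,
$$
P\{Y\,h(U_i)^2\chi(\omega)\}\le C\,EY\,\|h\|_2^2\Big\{\chi(1)+\int_0^1t\chi(t)\,dt\Big\}, \tag{A.4}
$$
where terms with $i>J$ are zero. If $EY^2\le C$ and $\mathrm d(\theta)\le r$, it follows that
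$$
P(Y\varrho_\theta\bar\varrho_\theta)\le Cr^2\operatorname{lg}(r). \tag{A.5}
$$
To see this, bound $\varrho_\theta\bar\varrho_\theta$ by $\varrho_\theta^2$ when $\omega\ge r^2$ and by $C/\omega$ otherwise. Then use (A.4) and $E\|z_\Delta\|^4\le C\|\Delta\|^4$.

We need six lemmas. The first two concern the population model, the next three the likelihood, and the last a single BAR step.

**Lemma A.1.** *With sums over $j\le J$ and $1\le k\le K$, the following hold for all $\theta\in\mathcal B\times\mathcal L$, all vectors $b$ and $\dot y$, and all bounded $h$:*
$$
E\sum(f_{(j,k)}-f^0_{(j,k)})^2\ge c\,\mathrm d(\theta)^2,
$$
$$
E\sum\big(\partial f_{(j,k)}(\eta_0)[z_b,y_h]\big)^2\ge c\|b\|^2,\qquad
\sum\big(\partial f_{(j,k)}(\eta_0)[0,\dot y]\big)^2\ge c\|\dot y\|^2 .
$$

*Proof.* We have $F_k(A_{kj})=\sum_{l\le j}f_{(l,k)}$, and $F_k'\ge c$ on the relevant range. So the first sum is at least $c\|A-A^0\|^2$. Moreover,
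$$
e^{-\beta_k^\top Z_1}(A_{k1}-A^0_{k1})=\Lambda_k(U_1)-\Lambda_{0k}(U_1)e^{-\Delta_k^\top Z_1}.
$$
The exponent is bounded. Taking variances given $U_1$ and using C1(ii) shows that $E\|A-A^0\|^2\ge c\|\Delta\|^2$. Since $y_{kj}=\sum_{l\le j}e^{-z_{kl}}\nabla_lA_k$, condition C2 gives
$$
\|\Lambda-\Lambda_0\|_2^2\le CE\|y_\Lambda-y_0\|^2\le CE\|A-A^0\|^2+C\|\Delta\|^2 .
$$
This proves the first inequality.

In the same way, the other two sums are at least $c\|\dot A\|^2$, where $\dot A$ is the directional derivative of $A$. For the second inequality, take conditional variances in $e^{-\beta_{0k}^\top Z_1}\dot A_{k1}=h_k(U_1)+\Lambda_{0k}(U_1)b_k^\top Z_1$. For the third, use $\dot y_{kj}=\sum_{l\le j}e^{-\beta_{0k}^\top Z_l}\nabla_l\dot A_k$. ∎

Let $\dot\ell[b,h]=\partial f_o(\eta_0)[z_b,y_h]/f_o^0$. The next proof follows the general plan of Geskus and Groeneboom (1999), which is to regularize the singular equation and bound its solutions uniformly. Our equation is a system, so we use a maximum principle in a norm that varies with time.

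**Lemma A.2.** *For every $b\in\mathbb R^p$ there is a Lipschitz function $h_b:[u,v]\to\mathbb R^K$ such that*
$$
\|h_b\|_\infty+\|h_b'\|_\infty\le C\|b\|,\qquad b^\top\tilde\ell=\dot\ell[b,-h_b].
$$
*Furthermore, $P(b^\top\tilde\ell\;\dot\ell[0,h])=0$ for all bounded measurable $h$, and the eigenvalues of $I$ lie in $[c,C]$.*

*Proof.* Take $\|b\|=1$. In Steps 1–4 assume $\zeta>0$. The constants will not depend on $\zeta$, and we will not use that the examination density integrates to one.

*Step 1: the normal equation.* For a failure outcome in an interval $j\ge2$, (A.2) gives
$$
f_o^0=\delta_j\bar f_o,\qquad\partial f_o(\eta_0)[\dot\eta]=l_o^\top\nabla_j\dot y+\delta_jm_o^\top\dot\eta .
$$
Here $\bar f_o\ge c$, and $\bar f_o,l_o,m_o$ are bounded and Lipschitz in the examination times. Also $l_{(j,k)}$ is $V_{kj}$ times the $k$th coordinate vector. Hence the conditional information form is
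$$
\sum_o\pi_o\frac{\partial f_o[\dot\eta]\,\partial f_o[\dot\eta^*]}{f_o^0}
=\sum_{j\ge2}\frac{(\nabla_j\dot y)^\top Q_j(\nabla_j\dot y^*)}{\delta_j}+\dot\eta^\top N\dot\eta^* . \tag{A.6}
$$
The symmetric matrices $Q_j$ and $N$ are bounded and Lipschitz on the simplex, and the eigenvalues of $Q_j$ lie in $[c,C]$.

The form $P(\dot\ell[0,h]\dot\ell[0,h^*])$ is continuous on $L_2[u,v]^K$ because $\zeta>0$. By Lemma A.1 and C2 it is coercive with constant $c$. The functional $h^*\mapsto P(\dot\ell[b,0]\dot\ell[0,h^*])$ involves only $N$ and has norm at most $C$. The Lax–Milgram theorem gives $h$ with $\|h\|_2\le C$ such that $\dot\ell[b,-h]$ is orthogonal to every $\dot\ell[0,h^*]$. By (A.6), for almost every $t$,
$$
M(t)h(t)+(\mathcal Kh)(t)+\int_{|t-s|\ge\zeta}Q(s,t)\frac{h(t)-h(s)}{|t-s|}\,ds=\Phi(t). \tag{A.7}
$$
All integrals in $s$ are over $[u,v]$.

To describe the terms, let $N_{ji}$ be the block of $N$ pairing the $y$-values at examinations $j$ and $i$. Let $N_{jz}$ be the block pairing those at examination $j$ with $z$. Then $M(t)$, $(\mathcal Kh)(t)$ and $\Phi(t)$ are the integrals of $N_{jj}$, $\sum_{i\ne j}N_{ji}h(x_i)$ and $N_{jz}z_b$, respectively, against the examination density over the slice $x_j=t$. Each is summed over $j$ and averaged over $(J,Z_1,\dots,Z_J)$. For $s\le t$, the matrix $Q(s,t)=Q(t,s)$ is obtained likewise from $Q_j$ on the slice $(x_{j-1},x_j)=(s,t)$, omitting the restriction $\delta_j\ge\zeta$.

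Moving a fixed coordinate by $\epsilon$ changes a slice by a set of volume $O(\epsilon)$. So $M$, $\Phi$ and $Q$ are bounded and $C$-Lipschitz. For the same reason $\mathcal Kh$, which is bounded by $C\|h\|_2$, is $C\|h\|_\infty$-Lipschitz. Finally, $Q(s,t)$ is a nonnegative mixture of the matrices $Q_j$, so its smallest eigenvalue is at least $c\operatorname{tr}Q(s,t)$. Put $\kappa(t)=\operatorname{tr}Q(t,t)$.

*Step 2: splitting the kernel.* For $\epsilon>0$ define
$$
M_\epsilon(t)=M(t)+\int_{|t-s|\ge\epsilon\vee\zeta}\frac{Q(s,t)}{|t-s|}ds,\qquad
\Phi_\epsilon(t)=\Phi(t)-(\mathcal Kh)(t)+\int_{|t-s|\ge\epsilon\vee\zeta}\frac{Q(s,t)h(s)}{|t-s|}ds .
$$
Equation (A.7) becomes $\mathcal Th=\Phi_\epsilon$, where
$$
(\mathcal T\xi)(t)=M_\epsilon(t)\xi(t)+\int_{\zeta\le|t-s|<\epsilon}Q(s,t)\frac{\xi(t)-\xi(s)}{|t-s|}\,ds .
$$
With $C_\epsilon$ independent of $\zeta$, we have $\|\Phi_\epsilon\|_\infty\le C_\epsilon$. The Lipschitz constants of $M_\epsilon$ and $\Phi_\epsilon$ are at most $C_\epsilon$ and $C_\epsilon(1+\|h\|_\infty)$.

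For a unit vector $e$, the number $e^\top M_\epsilon(t)e$ is a sum of integrals over the slices $x_j=t$. Where all gaps are at least $\epsilon$, the integrand is the quadratic form (A.6) for the perturbation $e$ at examination $j$ alone. This is at least $c$ by Lemma A.1. The rest of the slice has volume $O(\epsilon)$, and there the integrand is at least $-C$. By C2, there is $\epsilon_0>0$ such that $\lambda_{\min}M_\epsilon\ge c$ for all $\epsilon\le\epsilon_0$.

If $\epsilon\le\min(\zeta,\epsilon_0)$, then $h=M_\epsilon^{-1}\Phi_\epsilon$. So $h$ is bounded, and hence Lipschitz, with bounds depending only on $\epsilon$. In particular, $h$ is Lipschitz for every $\zeta>0$. It remains to find uniform bounds when $\zeta<\epsilon$, for one small fixed $\epsilon$.

In that case, $\lambda_{\min}Q(s,t)\ge c\kappa(t)-C|t-s|$ gives $\lambda_{\min}M_\epsilon(t)\ge c\kappa(t)\log(1/\epsilon)-C$. A convex combination of the two lower bounds yields
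$$
\lambda_{\min}M_\epsilon(t)\ge c\{1+\kappa(t)\log(1/\epsilon)\}. \tag{A.8}
$$

*Step 3: a maximum principle.* Fix $C_1$. We claim that, for sufficiently small $\epsilon$ and any $\zeta<\epsilon$, every bounded $\xi$ with
$$
\|(\mathcal T\xi)(t)\|\le B+C_1\{\kappa(t)+\epsilon\}\|\xi\|_\infty\quad\text{a.e.} \tag{A.9}
$$
satisfies $\|\xi\|_\infty\le CB$.

Let $\bar Q(t)=Q(t,t)/\kappa(t)$, or the identity matrix if $\kappa(t)=0$. Its eigenvalues lie in $[c,1]$. Since $Q$ and $\kappa$ are Lipschitz, both $\kappa(t)\bar Q(t)$ and $\kappa(t)\bar Q(s)$ are within $C|t-s|$ of $Q(s,t)$. Put $\Psi(t)=\xi(t)^\top\bar Q(t)\xi(t)$ and $m=\operatorname{ess\,sup}\Psi$, so that $m\asymp\|\xi\|_\infty^2$. As $Q(s,t)$ is positive semidefinite,
$$
\begin{aligned}
2\xi(t)^\top Q(s,t)\{\xi(t)-\xi(s)\}&\ge\xi(t)^\top Q(s,t)\xi(t)-\xi(s)^\top Q(s,t)\xi(s)\\
&\ge\kappa(t)\{\Psi(t)-m\}-C|t-s|m .
\end{aligned}
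$$
Choose $t$ outside the exceptional null sets with $\Psi(t)\ge m/2$ and $\{m-\Psi(t)\}\log(1/\zeta)\le\epsilon m$. Then (A.8) and (A.9) give
$$
c\{1+\kappa(t)\log(1/\epsilon)\}m-C\epsilon m\le\xi(t)^\top(\mathcal T\xi)(t)\le CB\sqrt m+CC_1\{\kappa(t)+\epsilon\}m .
$$
For small $\epsilon$ this implies $m\le CB\sqrt m$, which proves the claim.

*Step 4: bounds for $h$ and $h'$.* Substitute $s=t+x$ in the integral in $\mathcal Th$, and differentiate in $t$ almost everywhere. This is legitimate because $h$ and $Q$ are Lipschitz and $|x|\ge\zeta$. Three kinds of terms appear.

- Differentiating $h(t)-h(t+x)$ gives the integral in $\mathcal Th'$.
- Differentiating $Q(t+x,t)$ gives a term of norm at most $C\epsilon\|h'\|_\infty$.
- The limits of integration give $\pm Q(s,t)\{h(t)-h(s)\}/|t-s|$ at $s=u$ or $s=v$. These occur only if $|t-s|<\epsilon$, so their norm is at most $C\{\kappa(t)+\epsilon\}\|h'\|_\infty$.

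Thus $h'$ satisfies (A.9) with $B=C_\epsilon(1+\|h\|_\infty)$ and with $C_1$ independent of $\epsilon$. The function $h$ satisfies (A.9) with $B=C_\epsilon$. Fix $\epsilon$ as in Step 3 and apply the claim first to $h$ and then to $h'$. This gives $\|h\|_\infty+\|h'\|_\infty\le C$.

*Step 5: conclusion.* If $\zeta=0$, restrict the density to the set where all gaps are at least $\gamma$. This lowers the sum of the marginal densities by $O(\gamma)$, so Steps 1–4 apply for small $\gamma$. By the Arzelà–Ascoli theorem, the solutions converge uniformly along a sequence $\gamma\downarrow0$ to a function $h_b$ with the same bounds. For Lipschitz test functions, the terms in (A.6) are bounded by a constant multiple of $1+\|z_b\|$. Orthogonality therefore passes to the limit by dominated convergence.

For every $\zeta\ge0$, then, $\dot\ell[b,-h_b]$ is the projection residual $b^\top\tilde\ell$. By (A.2), $|b^\top\tilde\ell|\le C(1+\|z_b\|)$. Hence $P|b^\top\tilde\ell\;\dot\ell[0,h]|\le C\|h\|_2$, and orthogonality extends to all bounded $h$ by approximation. The same pointwise bound gives $b^\top Ib\le C$, and Lemma A.1 gives $b^\top Ib\ge c$. ∎

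Failures in very short intervals will be handled separately. Put $\chi_n=1\{\omega<n^{-1/3}\}\{1+\log(1/\omega)\}$. By (A.4), $P\chi_n\le Cn^{-2/3}\log n$ and $P\chi_n^2\le Cn^{-2/3}\log^2n$. Chebyshev's inequality shows that, with probability tending to 1,
$$
(\mathbb P_n+P)\chi_n\le Cr_n^2 . \tag{A.10}
$$

**Lemma A.3.** *Let $\psi(O,\eta)$ be 1-Lipschitz on $\mathcal H$ for the metric $\varrho$, with $|\psi|\le B$ and $B\ge1$. Suppose it vanishes at $\eta_0$ and whenever $\omega<n^{-1/3}$. For $r\ge r_n$, $t\ge0$ and $x\ge1$, with probability at least $1-e^{-x}$,*
$$
\sup_{\mathrm d(\theta)\le r,\ \lambda\|\beta_{s2}\|_1\le t}|(\mathbb P_n-P)\psi(O,\eta_\theta)|
\le C\Big\{rr_n+t+Br\sqrt{\frac{x\operatorname{lg}(r)}n}+\frac{Bx}n\Big\}.
$$

*Proof.* We use Talagrand's inequality (Bousquet, 2002). For a class bounded by $B$ with variances at most $s^2$, the supremum exceeds twice its mean plus $C(s\sqrt{x/n}+Bx/n)$ with probability at most $e^{-x}$. Our class is pointwise measurable, and (A.5) permits $s^2=CB^2r^2\operatorname{lg}(r)$. It remains to bound the mean by $C(rr_n+t)$.

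The vector contraction inequality (Maurer, 2016) states that, for independent random signs,
$$
E\sup_\theta\sum_i\varepsilon_i\psi_i(\theta)\le\sqrt2\,E\sup_\theta\sum_{i,l}\varepsilon_{il}\varphi_{il}(\theta)
$$
whenever $|\psi_i(\theta)-\psi_i(\theta')|\le\|\varphi_i(\theta)-\varphi_i(\theta')\|$. Our class contains zero. After symmetrization it therefore suffices to bound, for each $(k,j)$,
$$
\frac1nE\sup\Big|\sum_i\varepsilon_i\Delta_k^\top Z_{ij}\Big|\qquad\text{and}\qquad\frac1nE\sup\Big|\sum_i\varepsilon_i\gamma_ih(U_{ij})\Big|,
$$
where $h=\Lambda_k-\Lambda_{0k}$ and $\gamma_i=\omega_i^{-1}1\{\omega_i\ge n^{-1/3},J_i\ge j\}$.

The first quantity is at most $C(r\sqrt{q/n}+t)$. This follows from the Cauchy–Schwarz inequality on the active coordinates and Hoeffding's maximal inequality on the others.

For the second, divide $[u,v]$ into $m=\lceil n^{1/3}\rceil$ equal cells $S_l$, and let $\bar h_l$ be the average of $h$ on $S_l$. Then $\sum_l\bar h_l^2\le Cmr^2$. By (A.4), $E\gamma_i^21\{U_{ij}\in S_l\}\le C(\log n)/m$. By the Cauchy–Schwarz inequality, the cell averages contribute at most $Cr\sqrt{m(\log n)/n}\le Crr_n$.

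The total variation of $h$ is at most $2\bar\Lambda$. Summation by parts therefore bounds the remainder by $C/n$ times the largest absolute partial sum of the $\varepsilon_i\gamma_i$ within a cell, taken in the order of the $U_{ij}$. Since $\gamma_i^2\le n^{2/3}$, Bernstein's inequality gives
$$
E\max_l\sum_i\gamma_i^21\{U_{ij}\in S_l\}\le Cn^{2/3}\log n .
$$
There are at most $n$ partial sums. By Hoeffding's inequality given the data, their maximum has mean at most $Cn^{1/3}\log n$. So the remainder contributes at most $Cr_n^2\le Crr_n$. ∎

**Lemma A.4.** *With probability tending to 1, for all $\theta\in\mathcal B\times\mathcal L$,*
$$
n^{-1}\{\ell_n(\theta)-\ell_n(\theta_0)\}\le-c\,\mathrm d(\theta)^2+C\lambda\|\beta_{s2}\|_1+Cr_n^2 .
$$

*Proof.* We use the standard device of mixing with the true density (see van de Geer, 2000). The ratio $f_o/f_o^0$ can be negative only for $o=\infty$, where it is bounded. Choose $C_0\ge2$ so that the ratio is always at least $1-C_0/2$, and put
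$$
\Gamma(x)=C_0\log\{1+(x-1)/C_0\}.
$$
Concavity gives $\Gamma(x)\ge\log x$ for $x>0$. So the left side in the lemma is at most $\mathbb P_n\Gamma(f_o/f_o^0)$.

On the range of the ratio, $\Gamma(x)\le x-1-c\min(|x-1|,|x-1|^2)$. Together with (2.1) and Lemma A.1, this gives
$$
P\Gamma(f_o/f_o^0)\le-cE\sum_o\pi_o(f_o-f_o^0)^2\le-c\,\mathrm d(\theta)^2 .
$$

For failure outcomes, (A.2) gives $\|\partial_zf_o\|\le Cf_o$ and $\|\partial_yf_o\|\le C$. For $o=\infty$, both derivatives are bounded and $f_\infty^0\ge c$. Since $\Gamma'(x)$ and $x\Gamma'(x)$ are bounded, $\Gamma(f_o/f_o^0)$ is $C$-Lipschitz for $\varrho$. Its absolute value is at most $C\{1+\log(1/\omega)\}$.

Use (A.10) where $\omega<n^{-1/3}$. Elsewhere apply Lemma A.3 with $B=C\log n$, $x=3\log n$, $r=2^ir_n$ and $t=2^jr_n^2$, for integers $i,j\ge0$. Since $\mathrm d(\theta)\le C$ and $\|\beta\|_1\le C\sqrt p$, at most $CL^2\le Cn^2$ pairs are needed. With probability tending to 1, for all $\theta$,
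$$
|(\mathbb P_n-P)\Gamma(f_o/f_o^0)|\le C\{r_n\mathrm d(\theta)+\lambda\|\beta_{s2}\|_1+r_n^2\}.
$$
Young's inequality completes the proof. ∎

Let $g=g(\theta)=n^{-1}\partial\ell_n(\theta)/\partial\beta$, and define
$$
\mathcal N(r)=\{\theta\in\mathcal B\times\mathcal L:\ \ell_n(\theta)=\ell_p(\beta),\ \ \mathrm d(\theta)^2+\nu\|\beta_{s2}\|_1\le r^2\}.
$$
The next lemma takes the place of assumptions on the Hessian of $\ell_p$. The submodel in its first step is the one used by Huang (1996) and Murphy and van der Vaart (2000).

**Lemma A.5.** *Let $r$ be deterministic with $r_n\le r=O(r_n+\nu)$. For large $n$, $\beta$ is interior to $\mathcal B$ for every $\theta\in\mathcal N(r)$. Each of the following holds on all of $\mathcal N(r)$ with probability tending to 1.*

*(i) For a deterministic $b=(b_{s1},0)$ with $\|b\|\le C$,*
$$
|b^\top(g-\mathbb P_n\tilde\ell+I\Delta)|\le Cr^2\{\operatorname{lg}(r)+\min(q,\log n)^{1/2}\}.
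$$

*(ii) For a deterministic sequence $\epsilon_n\to0$,*
$$
\|\Delta_{s1}\|_\infty+\|g_{s2}\|_\infty\le\epsilon_n\nu+C\|g_{s1}\|+C\|\beta_{s2}\|, \tag{A.11}
$$
$$
c\|\beta_{s2}\|^2+\beta_{s2}^\top g_{s2}\le\epsilon_n\nu\|\beta_{s2}\|_1+C\|g_{s1}\|^2 . \tag{A.12}
$$

*Proof.* On $\mathcal N(r)$, (A.1) and $\sqrt q\le\sqrt n\,r_n$ give $\|\Delta\|_1\le\sqrt q\,r+r^2/\nu\to0$. So $\beta$ is interior to $\mathcal B$.

Let $\mathcal V$ be a deterministic set of at most $p$ vectors, each with norm at most $C$ and at most $q+1$ nonzero entries. Put $x=3\log(n|\mathcal V|)$ and $\bar X=C\min(q,x)^{1/2}$. We show that, with probability tending to 1, for all $b\in\mathcal V$ and $\theta\in\mathcal N(r)$,
$$
|b^\top(g-\mathbb P_n\tilde\ell+I\Delta)|\le Cr^2\operatorname{lg}(r)+C\bar X\Big\{r^2+r\sqrt{\frac{x\operatorname{lg}(r)}n}+\frac xn\Big\}. \tag{A.13}
$$
For $b\in\mathcal V$ let $X=1+\|z_b\|$. This variable is sub-Gaussian and at most $C\sqrt q$, so $P(X>\bar X)\le e^{-x}$. We may thus assume $X\le\bar X$ for all subjects and all $b\in\mathcal V$.

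*Step 1: an exact score equation.* By Lemma A.2 and C3, there are $C$-Lipschitz functions $H_k$ on $[0,\bar\Lambda]$ with $H_k\circ\Lambda_{0k}=h_{b,k}$ and $H_k(0)=H_k(\bar\Lambda)=0$. For small $|s|$, the map $y\mapsto y-sH_k(y)$ is an increasing bijection of $[0,\bar\Lambda]$. So $\Lambda-sH(\Lambda)\in\mathcal L$, and the derivative of $\ell_n$ along this path vanishes at $s=0$. Therefore
$$
b^\top g=\mathbb P_n\psi(\eta_\theta),\qquad\text{where }\ \psi=\dot f_o/f_o,\quad\dot f_o(\eta)=\partial f_o(\eta)[z_b,-H(y)].
$$
Note that $\psi_0:=\psi(\eta_0)=b^\top\tilde\ell$. By (A.2),
$$
\dot f_{(j,k)}=(\nabla_jy_k)\,\partial V_{kj}[z_b,-H(y)]-\{\nabla_jH_k(y_k)\}V_{kj}.
$$
Thus $|\dot f_o|\le CXf_o$ for every failure outcome, however short the interval. Also $|\dot f_\infty|\le CX$.

By (A.3), there is $c_0\in(0,1)$ such that $f_o\ge c\omega$ wherever $\varrho(\eta,\eta_0)\le2c_0$. On that set, for a failure in interval $j$, the ratios $\nabla_jy_k/\omega$ and $\nabla_jH_k(y_k)/\omega$ are bounded and $C$-Lipschitz for $\varrho$. Hence, for every outcome, $\psi$ is bounded by $CX$ and $CX$-Lipschitz there. Define
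$$
\bar\psi=\psi_0+(\psi-\psi_0)\,\vartheta\{\varrho(\eta,\eta_0)\},
$$
where $\vartheta$ is a Lipschitz cutoff equal to 1 on $[0,c_0]$ and to 0 beyond $2c_0$. Then $\bar\psi$ has the same two properties on all of $\mathcal H$.

*Step 2: small fitted survival probabilities.* Call a subject *exceptional* if $o=\infty$ and $\Lambda_k(U_J)>\Lambda_{0k}(v)+2c_1$ for some $k$. For a small constant $c_1$, C3 and $\|\Delta\|_1\to0$ give $f_\infty\ge c$ for every other censored subject.

Put $H_k^+(y)=\{y-\Lambda_{0k}(v)-c_1\}_+$. The path $\Lambda-sH^+(\Lambda)$, $0\le s\le1$, lies in $\mathcal L$. So the right derivative of $\ell_n$ at $s=0$ is nonpositive. A censored subject contributes at least $c\sum_kH_k^+(\Lambda_k(U_J))/f_\infty\ge0$ to this derivative. A failure contributes at least $-C$, by the calculation in Step 1.

A subject contributes zero unless $\Lambda_k(U_J)>\Lambda_{0k}(v)+c_1$ for some $k$. By monotonicity and $\mathrm d(\theta)\le r$, this inequality forces $U_J\ge v-r^2/c_1^2$. Hence
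$$
\mathbb P_n\big(1\{\text{exceptional}\}/f_\infty\big)\le C\,\mathbb P_n1\{U_J\ge v-r^2/c_1^2\}\le Cr^2 .
$$
The last inequality holds with probability tending to 1, since $nr^2\to\infty$. As $\psi=\bar\psi$ when $\varrho_\theta\le c_0$, we obtain
$$
\mathbb P_n|\psi(\eta_\theta)-\bar\psi(\eta_\theta)|\le C\,\mathbb P_n(X\bar\varrho_\theta^2)+C\bar Xr^2 . \tag{A.14}
$$

*Step 3: the mean.* For each outcome, evaluated at $\eta_\theta$,
$$
|f_o^0\bar\psi-\dot f_o+(f_o-f_o^0)\psi_0|\le CX\omega_o\varrho_\theta\bar\varrho_\theta .
$$
If $\varrho_\theta\le c_0$, the left side equals $|(f_o-f_o^0)(\psi-\psi_0)|$, and the bound follows from (A.3) and Step 1. Otherwise each of the three terms is at most $CX\omega_o(1+\varrho_\theta)$.

Multiply by $\pi_o$, sum over $o$, and take expectations. Equation (2.1) gives $\sum_o\pi_o\dot f_o=0$. Taylor's formula gives $f_o-f_o^0=\partial f_o(\eta_0)[\eta_\theta-\eta_0]+O(\|\eta_\theta-\eta_0\|^2)$, and $E(X\|\eta_\theta-\eta_0\|^2)\le Cr^2$. By (A.5) and Lemma A.2,
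$$
P\bar\psi(\eta_\theta)=-P\big(b^\top\tilde\ell\;\dot\ell[\Delta,\Lambda-\Lambda_0]\big)+O\{r^2\operatorname{lg}(r)\}=-b^\top I\Delta+O\{r^2\operatorname{lg}(r)\}. \tag{A.15}
$$

*Step 4: the fluctuation.* Multiply each of $\bar\psi-\psi_0$ and $X\bar\varrho_\theta^2$ by $1\{X\le\bar X,\ \omega\ge n^{-1/3}\}/(C\bar X)$. Apply Lemma A.3 with $B=1$ and $t=r^2$, and take a union bound over $\mathcal V$. The parts removed by the indicator contribute at most $C\bar Xr_n^2$, by (A.10) and $E(X1\{X>\bar X\})\le C/n$. Combining these bounds with (A.5), (A.14) and (A.15) proves (A.13).

*Step 5: the two conclusions.* For (i), take $\mathcal V=\{b\}$. Then $x=3\log n$, and the expression in braces in (A.13) is $O(r^2)$.

For (ii), take $\mathcal V$ to consist of the $p$ vectors $(I_{11}^{-1}e_j,0)$ and $(-I_{11}^{-1}I_{12}e_j,e_j)$, where $e_j$ runs through the coordinate vectors of the respective block. Then $x=3L$. We claim that the right side of (A.13) is $o(\nu)$. It is increasing and grows at most quadratically in $r$, so it suffices to check $r=\nu$ and $r=r_n$. At these values it is bounded, respectively, by
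$$
C\sqrt q\,\nu^2\operatorname{lg}(\nu)=C\nu\sqrt{q\nu}\,\sqrt\nu\operatorname{lg}(\nu)
\qquad\text{and}\qquad
C\lambda\{r_n^2\sqrt{n\log n}+\sqrt q\,\lambda\}.
$$
Both are $o(\nu)$ by (A.1). Each $b^\top\tilde\ell$ is centred and sub-Gaussian, so $\max_{b\in\mathcal V}|\mathbb P_nb^\top\tilde\ell|\le C\lambda$ with probability tending to 1. With $I_{22\cdot1}=I_{22}-I_{21}I_{11}^{-1}I_{12}$, it follows that
$$
\|\Delta_{s1}+I_{11}^{-1}g_{s1}+I_{11}^{-1}I_{12}\beta_{s2}\|_\infty+\|g_{s2}-I_{21}I_{11}^{-1}g_{s1}+I_{22\cdot1}\beta_{s2}\|_\infty\le\epsilon_n\nu .
$$
The eigenvalue bounds of Lemma A.2 now give (A.11). Taking the inner product of the second vector with $\beta_{s2}$ and using Young's inequality gives (A.12). ∎

**Lemma A.6.** *Fix $c_2>0$ and $\epsilon>0$. With probability tending to 1, the following holds simultaneously for all $\check\beta$ with $|\check\beta_j|\ge c_2|\beta_{0j}|$, $j\le q$. Let $\beta$ minimize (3.1), let $\Lambda$ maximize $\ell_n(\beta,\cdot)$, and put $\sigma=\sigma(\check\beta)$. Then:*

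*(i) $\mathrm d(\theta)^2+\nu\|\beta_{s2}\|_1\le C(\sigma^2+r_n^2+\mu^2)$.*

*(ii) $\|\Delta_{s1}\|_\infty+\|\beta_{s2}\|\le\epsilon(\sigma+\nu)$.*

*(iii) If $\sigma\le\nu$, then $2\nu^2\beta_j=\check\beta_j^2g_j$ for all $j$, and $\|g_{s2}\|_\infty\le\nu$.*

*Proof.* Let $\Pi=\nu^2\sum_{j>q}\beta_j^2/\check\beta_j^2$. The quantity $\nu\|\beta_{s2}\|_1$ is at most each of $\Pi+\|\check\beta_{s2}\|^2$, $\|\beta_{s2}\|^2+\nu^2p$ and $\nu R_n$. Hence
$$
\nu\|\beta_{s2}\|_1\le\|\beta_{s2}\|^2+\Pi+\sigma^2 . \tag{A.16}
$$
Compare the values of (3.1) at $\beta$ and $\beta_0$, using $\beta_{0j}^2-\beta_j^2\le2|\beta_{0j}\Delta_j|$. Lemma A.4 gives
$$
c\,\mathrm d(\theta)^2+\Pi\le C\lambda\|\beta_{s2}\|_1+Cr_n^2+C\mu\,\mathrm d(\theta).
$$
Since $\lambda=o(\nu)$, (A.16) yields
$$
\mathrm d(\theta)^2+\Pi\le C\{(\lambda/\nu)\sigma^2+r_n^2+\mu^2\}.
$$
With (A.16) this proves (i). It also proves (ii) when $\sigma\ge C_2(r_n+\nu)$, for a sufficiently large constant $C_2=C_2(\epsilon,c_2)\ge1$.

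In the remaining case, $\theta\in\mathcal N(r)$ with $r$ a fixed multiple of $r_n+\nu$, so Lemma A.5 applies. The point $\beta$ is interior, and $\theta$ minimizes the penalized criterion jointly in $(\beta,\Lambda)$. Hence $2\nu^2\beta_j=\check\beta_j^2g_j$ for all $j$, including those with $\check\beta_j=0$. It follows that
$$
\beta_{s2}^\top g_{s2}=2\Pi,\qquad\|g_{s1}\|\le C\mu(1+\|\Delta_{s1}\|_\infty/a).
$$
By (A.12) and (A.16), $\|\beta_{s2}\|\le C\sqrt{\epsilon_n}\,\sigma+C\|g_{s1}\|$. Substitute these bounds in (A.11), and use $\mu=o(\nu)$ and $\mu=o(a)$. This gives
$$
\|\Delta_{s1}\|_\infty+\|\beta_{s2}\|+\|g_{s2}\|_\infty\le o(1)\,(\sigma+\nu)
$$
with a deterministic $o(1)$, which proves (ii) and (iii). ∎

**Proof of Theorem 4.1(i).** Put $\sigma_m=\sigma(\hat\beta^{(m)})$. By C5, $\sigma_0\le C_3a$ for a constant $C_3\ge1$. Apply Lemma A.6 with $\epsilon=1/(2C_3+2)\le1/4$, and with $c_2\le1/2$ no larger than the constant $c$ in C5. Since $\nu\le a$ for large $n$, induction gives, for every $m\ge1$,
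$$
\|\hat\beta^{(m)}_{s1}-\beta_{0s1}\|_\infty+\|\hat\beta^{(m)}_{s2}\|\le\epsilon(\sigma_{m-1}+\nu)\le a/2 . \tag{A.17}
$$
In particular $\sigma_m\le(\sigma_{m-1}+\nu)/4$. So the left side of (A.17) is at most $\nu/2$ for large $m$. For $j>q$, Lemma A.6(iii) then gives
$$
|\hat\beta_j^{(m+1)}|\le(\hat\beta_j^{(m)})^2/(2\nu)\le|\hat\beta_j^{(m)}|/4 .
$$
Thus $\|\hat\beta_{s2}^{(m)}\|=O(4^{-m})$.

It remains to show that $\alpha_m=\hat\beta^{(m)}_{s1}$ converges. We use the finite-length argument of Attouch and Bolte (2009). In the rest of this proof the data are fixed, and constants may depend on them.

Identify $\Lambda$ with its values at the examination times, which range over a compact polytope $\mathcal Y$. Let $\Lambda^{(m)}$ maximize $\ell_n(\hat\beta^{(m)},\cdot)$. Comparison with $\beta_0$ gives $\ell_p(\hat\beta^{(m)})\ge\ell_n(\theta_0)-\tau q/c_2^2$. The likelihood factors are bounded above, so along the sequence they are also bounded away from zero. By C3 and (A.17), the function
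$$
\mathcal F(\alpha,\Lambda)=-\ell_n((\alpha,0),\Lambda)+\tau\sum_{j\le q}\log\alpha_j^2
$$
is analytic near the compact cluster set of $(\alpha_m,\Lambda^{(m)})$. Set $\mathcal F=\infty$ for $\Lambda\notin\mathcal Y$, and write $\mathcal F_m=\mathcal F(\alpha_m,\Lambda^{(m)})$ for large $m$.

Compare iterate $m+1$ with $((\alpha_m,0),\Lambda^{(m)})$ in the joint criterion. With $x_j=\alpha_{m+1,j}^2/\alpha_{m,j}^2$, this gives
$$
\mathcal F_{m+1}+\tau\sum_j(x_j-1-\log x_j)\le\mathcal F_m+C4^{-m}.
$$
By (A.17), the sum is at least $c\|\alpha_{m+1}-\alpha_m\|^2$. The bounded sequence $\mathcal F_m$ therefore has a limit $\mathcal F_\infty$. Put
$$
t_m=\|\alpha_{m+1}-\alpha_m\|+2^{-m},\qquad E_m=\mathcal F_m-\mathcal F_\infty+C'4^{-m}.
$$
For $C'$ large, $E_m-E_{m+1}\ge ct_m^2$ and $E_m\downarrow0$.

At iterate $m$, we have $\partial\ell_n/\partial\beta_j=2\tau\alpha_{m,j}/\alpha_{m-1,j}^2$ for $j\le q$, and $\partial_\Lambda\ell_n$ lies in the normal cone of $\mathcal Y$. Setting $\beta_{s2}$ to zero changes these derivatives by $O(4^{-m})$. Hence
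$$
\operatorname{dist}\{0,\partial\mathcal F(\alpha_m,\Lambda^{(m)})\}\le Ct_{m-1}\to0,
$$
where $\partial\mathcal F$ is the limiting subdifferential. So every cluster point is critical and has value $\mathcal F_\infty$.

Theorem 3.1 of Bolte et al. (2007) applies to a subanalytic function that is continuous on its closed domain. It states that, near a critical point $x_*$, $|\mathcal F-\mathcal F(x_*)|^\gamma\le C\operatorname{dist}(0,\partial\mathcal F)$ for some $\gamma<1$. Apply it on small closed balls and cover the cluster set by finitely many of the resulting neighbourhoods. We obtain $\gamma\in[1/2,1)$ with $E_m^\gamma\le Ct_{m-1}$ for large $m$. By concavity,
$$
E_m^{1-\gamma}-E_{m+1}^{1-\gamma}\ge ct_m^2/t_{m-1}\ge c(2t_m-t_{m-1}).
$$
Summing gives $\sum_mt_m<\infty$, so $\alpha_m$ converges. The signs of its limit are correct by (A.17). ∎

**Proof of Theorem 4.1(ii).** For every $(\alpha,0)\in\mathcal B$,
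$$
-\ell_p(\hat\beta^{(m+1)})+\tau\sum_{j\le q}\frac{\alpha_{m+1,j}^2}{\alpha_{m,j}^2}\le-\ell_p(\alpha,0)+\tau\sum_{j\le q}\frac{\alpha_j^2}{\alpha_{m,j}^2}.
$$
Let $m\to\infty$ and use the continuity of $\ell_p$. This shows that $\hat\beta^*$ minimizes (3.1) with $\check\beta=\hat\beta^*$. Since $\sigma(\hat\beta^*)=0$, parts (i) and (iii) of Lemma A.6 give the error bound and the score equation. ∎

**Proof of Theorem 4.1(iii).** Take $\theta=(\hat\beta^*,\hat\Lambda)$. Lemma A.6(ii) gives $\|\Delta_{s1}\|_\infty\le\nu$. The score equation then gives
$$
\|g_{s1}-2\nu^2w\|\le C\mu\nu/a=o(\mu).
$$
Apply Lemma A.5(i) with $b=(\Sigma^{1/2}b_n,0)$ and $r=C(r_n+\mu)$. By (A.1), its remainder is at most
$$
Cr_n^2\log n+C\mu^2\{\operatorname{lg}(\mu)+\sqrt q\}=o(n^{-1/2}+\mu).
$$
Since $b^\top I\Delta=b_n^\top\Sigma^{-1/2}\Delta_{s1}$ and $\sqrt n\,\mu=\tau\|w\|/\sqrt n$, multiplication by $\sqrt n$ gives (4.1).

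The summands in (4.1) have mean zero, variance one and uniformly bounded fourth moments. By Lyapunov's theorem, their normalized sum tends to $N(0,1)$. This proves that (4.2) is sufficient.

If (4.2) fails, then $\tau\|w\|/\sqrt n\ge c$ along a subsequence. Take $b_n=\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$. Along that subsequence, (4.1) equals an asymptotically standard normal variable minus
$$
\{2+o_p(1)\}\,\tau\|\Sigma^{1/2}w\|/\sqrt n .
$$
This shift exceeds a positive constant with probability tending to 1. So the limit cannot be $N(0,1)$. ∎

**Proof of Theorem 4.1(iv).** By part (i), with probability tending to 1, $\hat\beta^\circ$ maximizes $\ell_p$ subject to $\beta_{s2}=0$. Lemma A.4 places it, with a maximizing $\Lambda$, in $\mathcal N(Cr_n)$. It is therefore interior, and $g_{s1}=0$. Apply Lemma A.5(i) with $b=(\Sigma^{1/2}b_n,0)$. The remainder is $O(r_n^2\log n)=o(n^{-1/2})$, and Lyapunov's theorem gives the result. ∎

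**Proof of Proposition 4.2.** The claim for the ridge start follows from $\|\beta_0\|\le C$ and the definition of $\sigma$.

Let $\beta$ be the LASSO start, with a maximizing $\Lambda$. Comparison with $\beta_0$ and Lemma A.4 give
$$
c\,\mathrm d(\theta)^2+(\nu-C\lambda)\|\beta_{s2}\|_1\le\nu\sqrt q\,\mathrm d(\theta)+Cr_n^2 .
$$
Hence $\mathrm d(\theta)^2+\nu\|\beta_{s2}\|_1\le C(q\nu^2+r_n^2)$. If $q\nu^2\ge r_n^2$, this shows that
$$
\|\Delta_{s1}\|_\infty+\|\beta_{s2}\|\le C\nu\sqrt q .
$$
Otherwise $\theta\in\mathcal N(Cr_n)$, and the optimality conditions give $\|g_{s1}\|\le\nu\sqrt q$ and $\beta_{s2}^\top g_{s2}=\nu\|\beta_{s2}\|_1$. Then (A.12) and (A.11) give the same bound. So C5 holds when $\nu\sqrt q=o(a)$.

Finally, if $q$ is bounded or $\max_j|\beta_{0j}|\le Ca$, then $\sqrt q/a\le C\|w\|$. In that case $\nu\sqrt q=o(a)$ follows from C4. ∎
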